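# Speedup Learning without a Single Teacher or a Known Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Tadepalli and Natarajan (1996) gave sufficient conditions for learning efficient problem solvers from solved problems. Their theorems assume that all solutions come from one teacher, whose ordering of the operators or features is known. We remove both assumptions. Under their conditions, we show that control rules are learnable in polynomial time from any fixed number of teachers, even if the examples do not name their teacher and an adversary decides who solves which problem. Each teacher may have its own ordering, and its own conjunctive or algebraic conditions on the rules. Under a standard cryptographic assumption, the result fails for any unbounded number of teachers. We also answer their question about learning macro tables with an unknown feature ordering. Recovering an ordering and a table is NP-hard. The problem solver can nevertheless be learned, in a time whose exponent is logarithmic in the macro length, and this exponent is optimal unless juntas can be learned much faster than is now known.

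## 1. Introduction

Speedup learning uses experience to make problem solving efficient. The learner knows the goals and operators of a domain, and so could solve its problems by exhaustive search. What it hopes to get from worked examples is the control knowledge that makes such search unnecessary.

Tadepalli and Natarajan (1996) formalized this task in the style of Probably Approximately Correct (PAC) learning. Their main theorem on control rules (their Theorem 2) gives a learning algorithm whenever the language of the rules has polynomial dimension and efficiently computable most specific generalizations. Their Theorem 4 gives one for macro tables. Both theorems require that one problem solver account for every training solution, and that its ordering of the operators or features be given.

Consider a collection of worked integrals taken from several textbooks. One author integrates by parts as early as possible, and another simplifies first. Every solution is correct, but no single set of rules produces them all. Following one author for a few steps and then another may lead to an expression unlike any in the collection. Tadepalli and Natarajan call this difficulty the "multiple image problem" and leave it for future work. They also ask whether a macro table can be learned when its feature ordering is unknown.

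Later work has extended the single-teacher theory to richer rules (Khardon, 1999) and determined its sample complexity (Li, 2026; Altabaa, Lafferty, & Montasser, 2026). For $r$ teachers, Joshi, Magen, Srebro, Tsilivis, and Vardi (2026) show how to learn to list $r$ candidate solutions that include the teacher's, provided every example is labeled with its teacher. For unlabeled mixtures they prove hardness results.

Our main result, Theorem 2, obtains the same list guarantee for control rules without labels. The learner never sorts the examples by teacher. It learns a rule for pruning a beam search: given $r+1$ competing partial solutions, discard one that no teacher would follow. We show that such a rule can be learned by linear algebra.

Section 2 gives the preliminaries. Section 3 defines learning from several teachers and proves a general theorem. Section 4 applies it to control rules, and Section 5 to macro-operators, in each case with lower bounds. Sections 6 and 7 discuss related and future work, and Section 8 concludes.

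## 2. Preliminaries

A *domain* consists of a finite set of states of size $n$, a procedure that recognizes goal states, and $k$ *operators*, each a procedure from states to states. A *problem* is a state $x$. A *solution* of $x$ is an operator sequence that takes $x$ to a goal state.

A *teacher* $f$ maps each problem either to $\perp$ or to a solution of length at most $L$ that visits no goal state before its end. A *history* is a pair $h=(x,\sigma)$, where $\sigma$ is a sequence of fewer than $L$ operators. It is a *history of $f$, with next operator $o$*, if $\sigma o$ is a prefix of $f(x)$.

"Polynomial" means polynomial in $n$, $k$, $L$, $1/\epsilon$, $1/\delta$, and the length and running time of the domain's procedures. We write $\log$ for the logarithm to base 2.

## 3. Learning from several teachers

There are $r$ teachers $f_1,\dots,f_r$ and an unknown distribution $P$ on pairs $(x,i)$. The oracle SOLVED-PROBLEM draws $(x,i)$ from $P$ and returns $\langle x,f_i(x)\rangle$. The index $i$ is hidden, and may depend on $x$ in any way.

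**Definition 1** *An algorithm learns a family of $r$-tuples of teachers with width $W$ if, for every tuple in the family and every $P$,*

1. *it takes as input the domain, $n$, $L$, $r$, $\epsilon$ and $\delta$, and may call* SOLVED-PROBLEM;
2. *it outputs a program $F$ that maps each problem to a set of at most $W$ of its solutions; and*
3. *with probability at least $1-\delta$,*
$$P\{(x,i): f_i(x)\neq\perp \text{ and } f_i(x)\notin F(x)\}\le\epsilon .$$

*It is a speedup learning algorithm if both it and $F$ run in polynomial time.*

For $r=W=1$ this is the success criterion of Tadepalli and Natarajan. Width $r$ is the least possible in general, since the teachers may give $r$ different solutions.

Returning the shortest member of $F(x)$ gives an ordinary problem solver. If $i$ is uniform and independent of $x$, then on all but an $r\epsilon$ fraction of the problems this solver does as well as the best teacher for that problem.

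Let $\mathbb F$ be a finite field with polynomial-time arithmetic. Let $\varphi$ be a known map from histories to $\mathbb F^p$. We call its coordinates *attributes*, and assume that one of them is the constant 1. A *preference list* is a sequence of pairs $(\ell,o)$, where $\ell$ is a linear form on $\mathbb F^p$ and $o$ is an operator. At a history $h$, the list *votes* for the operator of the first pair with $\ell(\varphi(h))\ne0$.

**Definition 2** *A teacher $f$ has linear preferences over $\varphi$ if, for every two distinct operators, there is a preference list on these two that votes for the next operator at every history of $f$ whose next operator is one of them.*

A form in the span of its predecessors is never the first nonzero one. We may therefore delete such forms and extend the rest to a basis, giving the added forms arbitrary votes. Every list then has $p$ entries and casts a vote at every history.

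We need one combinatorial lemma. Let $B$ be a set of operator sequences of length at most $L$, none a prefix of another. A *fork* of $B$ consists of a sequence $\sigma$ and distinct operators $o,o'$ such that $\sigma o$ and $\sigma o'$ are both prefixes of members of $B$. A *question* consists of a fork and a teacher index, and is answered by $o$ or $o'$. The answer $o$ is *against* the members of $B$ that begin with $\sigma o'$.

**Lemma 1** *Let $(W,Q)$ be either $(r,\,r^2)$ or $((kL)^{\lfloor\log r\rfloor},\,2r)$. There is a deterministic procedure, the referee, which given $B$ with $|B|>W$ asks exactly $Q$ questions and then, whatever the answers, names a member of $B$ against which every teacher has answered. Its running time is polynomial in $|B|$, $k$, $L$ and $r$.*

**Proof:** For the first pair, fix $r+1$ members of $B$. For each teacher, hold a knockout contest of $r$ rounds. In each round the current winner meets the next member, and the teacher is asked about the fork where the two part. The answer is against one of them, which is eliminated. At most $r$ members win a contest, and the referee names one that wins none.

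For the second pair, consider the tree of prefixes of $B$. Give each leaf rank 0. Give each internal node the largest rank among its children, plus one if at least two children attain it.

A tree of rank $\rho$ has at most $(kL)^\rho$ leaves. For $\rho=0$ it is a path. For $\rho\ge1$, the nodes of rank $\rho$ form a path of at most $L$ internal nodes, from which hang at most $kL$ subtrees of smaller rank, and the bound follows by induction. Hence our root has rank at least $t=\lfloor\log r\rfloor+1$.

The referee keeps a node of rank at least $t$ and a set $I$ of fewer than $2^t$ teachers, such that every teacher outside $I$ has answered against all leaves below the node. It starts with the root and all the teachers.

While $I$ is nonempty we have $t\ge1$, so the deepest descendant with the same rank as the current node has two children of rank at least $t-1$. The referee asks each teacher in $I$ about this fork. It moves to the less popular child, replaces $I$ by that child's supporters, and decreases $t$ by one. When $I$ is empty it names a leaf below the current node. This takes at most $r+r/2+\dots\le2r$ questions, and the first question can be repeated to make the number exact. $\square$

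**Theorem 1** *Let $(W,Q)$ be either pair in Lemma 1, and let $N=(rk^2p)^Q$. There is an algorithm that learns all $r$-tuples of teachers with linear preferences over $\varphi$, with width $W$, such that*

1. *it uses at most $(N^2+1)\lceil\frac1\epsilon\ln\frac{N^2+1}{\delta}\rceil$ examples; and*
2. *it and its output run in time polynomial in $N$, $W$, the time to compute $\varphi$, and the parameters of Section 2.*

**Proof:** If the teachers could be questioned, the referee would prune a beam search safely. The idea is to guess the whole exchange between the referee and the teachers, and to learn from the guesses that prove wrong.

A *transcript* $\tau$ is a sequence of $Q$ triples, each consisting of a teacher index, a chosen operator and a rejected operator. There are at most $(rk^2)^Q$ transcripts. A *situation* $z$ is a problem $x$ together with a set $B$ as in Lemma 1.

We say that $\tau$ is *possible* in $z$ if it records a run of the referee on $B$ for some choice of answers. It then determines the sequences $\sigma_1,\dots,\sigma_Q$ at the forks asked about, and the member named. Define the tensor
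$$\Phi(z,\tau)=\varphi(x,\sigma_1)\otimes\cdots\otimes\varphi(x,\sigma_Q)\in\mathbb F^{p^Q}$$
if $\tau$ is possible in $z$, and let $\Phi(z,\tau)=0$ otherwise.

The learner keeps a subspace $V(e,\tau)$ of $\mathbb F^{p^Q}$ for every *layer* $e=1,\dots,N$ and every transcript $\tau$. The problem solver is shown in Figure 1 and the learner in Figure 2.

```
procedure Beam-problem-solver
input x;
B := {the empty sequence};
repeat L times
    replace each member of B that does not solve x by its k one-step extensions;
    while |B| > W do
        z := (x, B);
        find the least e, and then the first τ, with Φ(z,τ) ∉ V(e,τ);
        delete from B the member named under τ;
output the members of B that solve x;
```

Figure 1: A problem solver with a learned pruning rule

```
procedure Preference-learner
set every V(e,τ) to {0};
repeat
    call SOLVED-PROBLEM to obtain (x, β), and run Beam-problem-solver on x;
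    if β ≠ ⊥ and β is not in the output then                  /* a mistake */
        let (z, e, τ) be the step that deleted a prefix of β;
        V(e,τ) := the span of V(e,τ) and Φ(z,τ);
until ⌈(1/ε) ln((N²+1)/δ)⌉ consecutive examples cause no mistake;
output Beam-problem-solver with the current subspaces;
```

Figure 2: An algorithm for learning from several teachers

No member of $B$ is ever a prefix of another. The set $B$ contains a prefix of $\beta$ until one is deleted, and if none is deleted then $\beta$ is output. So the update in Figure 2 is well defined.

The *true transcript* of $z$ is the one obtained when each question is answered by the corresponding teacher's preference list. Teacher $i$ never answers against a prefix of $f_i(x)$. Therefore a transcript that causes a mistake is not the true one.

We now arrange the teachers' lists into one sequence of linear forms. A *refined transcript* is a sequence of $Q$ triples $(i,\{o,o'\},j)$, each pointing to entry $j$ of teacher $i$'s list for $\{o,o'\}$. The votes of these entries determine a transcript. The tensor product of their forms is a linear form on $\mathbb F^{p^Q}$.

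Order the triples first by $(i,\{o,o'\})$, in any fixed way, and then by $j$. Order the refined transcripts lexicographically. Let the $e$-th have transcript $\tau_e$ and form $\Lambda_e$, for $e=1,\dots,E$. Note that $E\le N$.

*Claim 1. For every situation $z$ there is an $e$ with $\Lambda_e(\Phi(z,\tau_e))\neq0$. For the least such $e$, the transcript $\tau_e$ is the true transcript of $z$.*

Run the referee with the true answers, and record the first nonzero entry of each list consulted. This gives a refined transcript whose value is a product of nonzero field elements.

Consider any other refined transcript with a nonzero value. Its transcript is possible in $z$. Before the first place where the two refined transcripts differ, their answers agree, so at that place the referee asks the same question. Both thus point into the same list, at entries that are nonzero on the same history. The true run points to the first such entry, so it comes earlier in our order. This proves the claim.

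*Claim 2. At all times, and for every $e\le E$, the form $\Lambda_e$ vanishes on $V(e,\tau_e)$.*

We use induction on $e$. Suppose that $\Phi(z,\tau_e)$ is added to $V(e,\tau_e)$. The solver chooses the least available layer, so $\Phi(z,\tau_{e'})\in V(e',\tau_{e'})$ for every $e'<e$. By the inductive hypothesis, $\Lambda_{e'}(\Phi(z,\tau_{e'}))=0$ for every $e'<e$. If $\Lambda_e(\Phi(z,\tau_e))$ were nonzero, Claim 1 would make $\tau_e$ the true transcript, although it caused a mistake. So $\Lambda_e$ vanishes on every generator of $V(e,\tau_e)$, which proves the claim.

By the two claims, the solver always finds a layer $e\le E$. Each mistake increases the dimension of one of at most $N(rk^2)^Q$ subspaces, each of dimension at most $p^Q$. There are therefore at most $N^2$ mistakes, and at most $N^2+1$ problem solvers are tried.

A problem solver with error above $\epsilon$ survives its test with probability at most $\delta/(N^2+1)$. A union bound gives the required confidence. The time bound follows by using Gaussian elimination. $\square$

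## 4. Learning control rules

A control rule pairs an operator with a set of states, called its *select-set*. A teacher based on an ordered list of such rules repeatedly applies the operator of the first rule whose select-set contains the current state. It stops on reaching a goal. It returns $\perp$ if no rule applies or if $L$ steps do not suffice.

### 4.1 A theory of control-rule learning from several teachers

Let $C_n$ be a family of sets of states. The *most specific generalization* $\mathrm{MSG}(X)$ of a set $X$ of states is the least member of $C_n$ that contains $X$.

Let $\psi$ be a known map from states to $\mathbb F^a$, one of whose coordinates is the constant 1. A *flat* is the set of states $s$ that satisfy a system of linear equations $\ell_1(\psi(s))=\dots=\ell_t(\psi(s))=0$. The empty system defines the set of all states.

We let each select-set have a common part, drawn from $C_n$, and a part that is private to the teacher. Neither part is known to the learner.

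**Theorem 2** *For every fixed $r$, there is a speedup learning algorithm of width $r$ for $r$ teachers based on control rules, each with its own unknown ordering, if*

1. *every set of states has an MSG in $C_n$, computable in polynomial time;*
2. *membership in the sets of $C_n$ can be decided in polynomial time;*
3. *the Vapnik-Chervonenkis dimension of $C_n$ is at most a polynomial $d$ in $n$;*
4. *$\psi$ is computable in polynomial time; and*
5. *there are sets $U(o)\in C_n$ such that each rule of each teacher has the form $\langle U(o)\cap Y,\,o\rangle$, where $Y$ depends on the teacher and the rule. Each $Y$ is the complement of a flat, except that in a teacher's last rule for $o$ it may instead be a flat.*

*For general $r$, the algorithm uses $O(kd/(\epsilon\delta))$ examples in addition to those of Theorem 1 with $p=a+k$, for either pair $(W,Q)$.*

Take $r=1$, one rule per operator, and every $Y$ equal to the set of all states. Since the dimension of $C_n$ is at most $\log|C_n|$, this special case already implies Theorem 2 of Tadepalli and Natarajan, and it does not use the ordering of the operators. At the other extreme, if every $U(o)$ is the set of all states, the teachers need have nothing in common.

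**Proof:** We first learn the common parts from below, and then treat what remains as a problem of linear preferences.

Draw $m=\lceil4kd/(\epsilon\delta)\rceil$ examples. Let $\hat U(o)$ be the MSG of the states to which their solutions apply $o$. All these states lie in $U(o)$, whichever teacher was at work, so $\hat U(o)\subseteq U(o)$. Call an example *covered* if its solution is $\perp$, or if it applies each operator $o$ only to states in $\hat U(o)$.

Every set $X$ of states has a subset of size at most $d$ with the same MSG. To see this, take a minimal such subset $X_0$. No $s\in X_0$ lies in $\mathrm{MSG}(X_0\setminus\{s\})$. Hence $\mathrm{MSG}(X_1)\cap X_0=X_1$ for every $X_1\subseteq X_0$, so $X_0$ is shattered and $|X_0|\le d$.

Among any $m+1$ examples, at most $kd$ are needed to supply these subsets for all $k$ operators. Any other example is covered by the sets learned from the remaining $m$. By symmetry, the expected probability of an uncovered example is at most $kd/(m+1)$. By Markov's inequality, this probability is at most $\epsilon/2$ with confidence $1-\delta/2$.

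Now fix the sets $\hat U(o)$. Let $f_i'$ be $f_i$ with its uncovered solutions replaced by $\perp$. The learner can recognize covered examples, so it can simulate SOLVED-PROBLEM for $f'_1,\dots,f'_r$. For a history ending in the state $s$, let $\varphi$ consist of $\psi(s)$ and the $k$ indicators $[s\notin\hat U(o)]$.

We show that each $f_i'$ has linear preferences over $\varphi$. Its list for $\{o,o'\}$ begins with $([s\notin\hat U(o)],o')$ and $([s\notin\hat U(o')],o)$. We then go through the teacher's rules for $o$ and $o'$ in order.

- If $Y$ is the complement of a flat, append the forms that define the flat, each voting for the rule's operator.
- If $Y$ is a flat, append the forms that define it, each voting for the other operator. Then append the constant attribute, voting for the rule's operator, and stop.

Consider a history of $f_i'$ whose next operator is $o$; the case of $o'$ is symmetric. Then $s\in\hat U(o)$. If $s\notin\hat U(o')$, the second entry votes for $o$. Otherwise $s\in U(o)\cap U(o')$, so a rule for either operator applies exactly when $s\in Y$, and the first such rule that applies is a rule for $o$.

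A rule of the first kind casts a vote exactly when it applies, and the vote is for its own operator. Suppose that the list reaches a rule of the second kind without having voted. If the rule applies, the list votes for its operator, which is correct. If it does not apply, then no rule for its operator applies, since this one was the last. The teacher's choice is then the other operator, and so is the vote.

Theorem 1, run with $\epsilon/2$ and $\delta/2$, completes the proof. For fixed $r$, the number $N$ is polynomial. $\square$

### 4.2 Applications to rule languages

Flats include many of the usual languages for select-sets. Let $\mathbb F$ have two elements.

- If $\psi$ lists the bits of the state and the constant 1, the flats include all conjunctions of literals and all systems of parity constraints.
- If $\psi$ lists the monomials of degree at most a constant $j$, the flats include all $j$-CNF formulas and all systems of polynomial equations of degree at most $j$.
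- For the same $\psi$, a conjunction of at most $j$ literals is the complement of a flat. So each teacher may be an arbitrary $j$-decision list (Rivest, 1987), with any number of rules per operator.

In each case, a fixed number of unrelated teachers can be learned in polynomial time.

For symbolic integration, Tadepalli and Natarajan show in their Theorem 3 that the sentential forms of an unambiguous grammar meet conditions 1–3. (We adjoin the empty set as the MSG of no examples.) Their result therefore extends to teachers who share these patterns, but order them differently and add private conditions.

### 4.3 The number of teachers must be bounded

Daniely and Vardi (2021) prove that, if local pseudorandom generators with polynomial stretch exist, then for no $T(m)\to\infty$ are DNF formulas with $m$ variables and $T(m)$ terms PAC learnable in polynomial time. Under that assumption, the next theorem shows that the restriction to fixed $r$ cannot be relaxed.

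**Theorem 3** *Let $r(n)$ be nondecreasing, unbounded and computable in time polynomial in $n$. Suppose there is a speedup learning algorithm, of any width, for $r(n)$ teachers who use one conjunctive rule per operator in a common known order. Then for some $T(m)\to\infty$, DNF formulas with $T(m)$ terms are PAC learnable in polynomial time.*

**Proof:** We let the teachers search for positive instances hidden among negative ones.

Fix a constant $R$. A problem is a queue of $R$ blocks, each containing $m$ strings from $\{0,1\}^m$. The state displays the current string in its first $m$ bits, and has one indicator bit for each possible current block. The operator $\mathit{skip}$ moves to the next string. The operator $\mathit{pick}_b$, for $b\le R$, leaves block $b$ and moves to the start of the next block. The goal is to have left the last block.

The width of the learned solver is at most its running time. For $\epsilon=\delta=1/8$ this is $O(m^c)$, where the exponent $c$ does not depend on $R$. Take $R=c+1$, so that the width is at most $m^R/2$ for large $m$. Let $T(m)=\lfloor r(m)^{1/R}\rfloor$.

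Given a DNF formula with $T(m)$ terms, create one teacher for each $R$-tuple of terms. There are at most $r(m)\le r(n)$ of them. A teacher selects $\mathit{pick}_b$ when it is in block $b$ and the current string satisfies its $b$-th term. Otherwise it skips.

If either label has probability below $1/4$, a constant is already a weak hypothesis. So assume that we can sample both positive and negative instances. Mark one uniformly random place in each block. Put positive instances in the marked places and negative ones elsewhere. Some teacher picks exactly the marked places, so we can simulate SOLVED-PROBLEM without knowing the formula. Run the learner, and suppose that it succeeds and outputs $F$.

Let $\pi_b$ be the probability that $F$ lists the marked solution when only the first $b$ marked places receive positive instances, and all other places receive negative ones. Then $\pi_R\ge7/8$. For $b=0$ the problem is independent of the marks, so $\pi_0\le1/2$.

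To classify a new string, choose $b$ uniformly from $1,\dots,R$ and put the string in the $b$-th marked place. Put positive instances in the earlier marked places, and negative ones everywhere else. Accept if $F$ lists the marked solution. The acceptance probabilities on positive and negative strings differ by $(\pi_R-\pi_0)/R\ge\gamma$, where $\gamma=3/(8R)$.

If the probability of a positive label is within $\gamma/4$ of $1/2$, this test has accuracy at least $1/2+\gamma/4$. Otherwise a constant does. We thus have a polynomial-time weak learner for every distribution, which implies PAC learnability (Schapire, 1990). $\square$

## 5. Learning macro-operators

We now let states be vectors of $n$ features with at most $v$ values each, and assume a single goal state. A feature is *solved* if it has its goal value.

A domain is *serially decomposable* for an ordering of the features if the effect of each operator on a feature depends only on that feature and the earlier ones (Korf, 1985). It is *totally decomposable* if the effect depends on that feature alone.

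Number the features in such an ordering. A *macro table* has an operator sequence $M_{j,i}$ for each feature $i$ and value $j$. Applied to a solvable state in which features $1,\dots,i-1$ are solved and feature $i$ has value $j$, this macro leaves features $1,\dots,i$ solved. The table is *nonredundant* if no strict prefix of a macro has this property. In particular, the macro for a solved feature is empty.

A teacher based on the table applies the appropriate macro for $i=1,\dots,n$ in turn, and returns $\perp$ on unsolvable problems. Its solutions do not show where one macro ends and the next begins.

### 5.1 A theory of macro-operator learning without the ordering

**Theorem 4** *Suppose that*

1. *each of $r$ teachers is based on a nonredundant macro table, for its own unknown feature ordering;*
2. *the domain is serially decomposable for each of these orderings; and*
3. *every macro has length at most a given $\lambda\ge2$.*

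*Then the teachers can be learned with width $r$. The learner and its output run in time $(nvk\lambda)^{O(r^2\log\lambda)}$, up to a polynomial factor.*

For one teacher, the time is polynomial when the macros have bounded length, and quasi-polynomial in all cases.

**Proof:** We show that the last few operators, together with $O(\log\lambda)$ feature values, suffice at each step of a decision list that locates the teacher within its table. We then express this list by linear forms.

Take $L=n\lambda$. Fix a teacher and number the features in its ordering. The attributes we construct will not depend on this numbering. We use two facts about the teacher's solutions.

(a) *At a state where an operator of $M_{j,i}$ is about to be applied, features $1,\dots,i$ are not all solved.* Otherwise a strict prefix of the macro would solve them from this starting state. By serial decomposability it would solve them from every starting state with the same first $i$ features, contradicting nonredundancy. In particular, the teacher visits no goal state early.

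(b) *The state where $M_{j,i}$ starts is the first state of the solution in which features $1,\dots,i-1$ are all solved.* This follows from (a), applied to the earlier macros.

A history of the teacher has *position* $(i,j,q)$ if its next operator is applied as the $(q+1)$-st operator of $M_{j,i}$. We call $i$ its *level* and $q<\lambda$ its *offset*. The position determines the next operator.

For $0\le q<\lambda$, the *cell* $(q,e)$ of a history holds the value that feature $e$ had $q$ steps ago, or a blank if the history is too short. A *literal* states that a given cell holds a given value or a blank.

*Contexts.* Choose $\mathbb F$ of characteristic 2, with at least $(k+1)^\lambda$ and fewer than $2(k+1)^\lambda$ elements. Such a field can be constructed in polynomial time (Shoup, 1990). For $0\le c\le\lambda$, let $u_c\in\mathbb F$ be an injective code for the last $c$ operators of the history, padded with blanks if necessary.

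For $c<\lambda$, let $\Delta_c$ be the set of codes of the substrings of length $c$ of the macros. Let $\Delta_\lambda=\emptyset$. Each $\Delta_c$ has at most $nv\lambda$ elements.

The *context* of a history is $(c,u_c)$, where $c$ is least such that $u_{c+1}\notin\Delta_{c+1}$. Then $u_c\in\Delta_c$. For a history of the teacher, $c$ is at least the offset. This gives a third fact.

(c) *Two histories of the teacher with the same context and the same offset $q^*$, both of level above $e$, agree in cell $(q,e)$ for every $q\le q^*$.* In both histories, features $1,\dots,e$ were solved $q^*$ steps ago, and the same operators have been applied since.

*Claim. Let $Z$ be a nonempty set of histories of the teacher with a common context. Some conjunction of at most $w=2\lfloor\log\lambda\rfloor+4$ literals selects a nonempty subset of $Z$ whose members share one position.*

We add literals one at a time, replacing $Z$ by the nonempty subset that satisfies them. Let $i$ be the least level in $Z$, and $q$ the least offset. Let $K$ be the number of distinct offsets in $Z$, and $K'$ the number of distinct offsets among members of level above $i$. Neither $K$ nor $K'$ increases when $Z$ shrinks.

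*Case 1: every member of offset $q$ has level $i$.* Let $Z'$ consist of the other members. If $Z'$ is empty, one literal on cell $(q,i)$ fixes the position, and we stop. Otherwise let $q'$ be the least offset in $Z'$. On $Z'$, the cells $(q',e)$ with $e<i$ are determined by the offset, by (c).

If one of these cells is not constant on $Z'$, require a value taken by at least one and at most half of the offsets of $Z'$. This at least halves $K-1$.

If they are all constant, they hold goal values throughout $Z'$, as a member of offset $q'$ shows. Take any member of offset $q$. By (b), its state $q'$ steps ago either does not exist or has an unsolved feature $e<i$. So some literal is true of this member and false throughout $Z'$. A second literal, on cell $(q,i)$, fixes the position, and we stop.

*Case 2: some member of offset $q$ has level above $i$.* On $Z$, the cells $(q,e)$ with $e<i$ are determined by the offset. If one of them is not constant, a literal on it at least halves $K$, and hence $K-1$.

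Otherwise these cells hold goal values throughout $Z$. By (a), a member of level $i$ then has a value $j$ other than the goal value in cell $(q,i)$. The member of offset $q$ and level above $i$ has the goal value there. So requiring either value leaves $Z$ nonempty. Among members of level above $i$, this cell is determined by the offset. Hence one of the two requirements at least halves $K'$.

Every step that does not stop at least halves a positive value of $K-1$ or of $K'$. Both start at no more than $\lambda$, so there are at most $2(\lfloor\log\lambda\rfloor+1)$ such steps. Stopping takes at most two more literals. This proves the claim.

For each context $(c,y)$, apply the claim to the finite set of all histories of the teacher with that context. Remove the selected histories and repeat. This gives a list of conjunctions $\theta$, each paired with an operator. For every history of the teacher with this context, the first conjunction it satisfies gives the next operator.

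Concatenate these lists in increasing order of $c$. Replace each $\theta$ in the list for $(c,y)$ by the function
$$\theta\cdot\prod_{y'\in\Delta_{c+1}}(u_{c+1}-y')\cdot\prod_{y'\in\Delta_c\setminus\{y\}}(u_c-y'),$$
where $\theta$ is read as 0 or 1.

Consider a history of the teacher with context $(c^*,y^*)$. The first product vanishes in all entries with $c<c^*$. The second vanishes in all entries with $c=c^*$ and $y\ne y^*$. Neither vanishes in the entries for $(c^*,y^*)$. So the first nonzero entry gives the next operator. This remains true when we keep only the entries for that operator and any one other.

Each of these functions is a linear combination of the attributes $\theta\,u_{c+1}^{\alpha}u_c^{\alpha'}$, where $c<\lambda$, $0\le\alpha,\alpha'\le nv\lambda$, and $\theta$ is a conjunction of at most $w$ literals. The learner can compute these attributes without knowing the ordering or the table. Their number is at most
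$$\lambda\,(nv\lambda+1)^2\,\bigl(\lambda n(v+1)+1\bigr)^w=(nv\lambda)^{O(\log\lambda)}.$$
Every teacher has linear preferences over them, and Theorem 1 applies. $\square$

### 5.2 Limits of macro-operator learning

A *$\kappa$-junta* is a Boolean function of $m$ variables that depends on only $\kappa$ of them. The best learning algorithms known to us take time $m^{\Omega(\kappa)}$, even for the uniform distribution (Mossel, O'Donnell, & Servedio, 2004; Valiant, 2015). An exponent of smaller order in Theorem 4 would break this barrier.

**Theorem 5** *Suppose that one teacher as in Theorem 4 can be learned with width 1, in totally decomposable domains, with learning and solving time $(nvk\lambda)^{o(\log\lambda)}$ up to a polynomial factor. Then for $\kappa\le\log m$, the $\kappa$-juntas are PAC learnable under every distribution in time $m^{o(\kappa)}$, up to a polynomial factor.*

**Proof:** We build a domain in which the relevant variables determine only where the macros end.

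Let $\lambda=2^\kappa$. For $0\le t<\lambda$, write $t_1\dots t_\kappa$ for the bits of $t$, most significant first. The features are a *clock* and a *copy* $(b,a)$ for each $b\le\kappa$ and $a\le m$. Each feature is either solved or has a value in $\{0,\dots,\lambda-1\}$.

For $1\le t<\lambda$, the operator $o_t$ sets the clock to $t$. It acts on a copy $(b,a)$ as follows.

- If $t-1$ and $t$ agree in bit $b$, a solved copy stays solved, and an unsolved copy gets the value $t$.
- If they differ in bit $b$, a solved copy gets the value $t$, and an unsolved copy becomes solved.

Two more operators, $y_0$ and $y_1$, solve every feature. This domain is totally decomposable.

Encode $z\in\{0,1\}^m$ as the problem whose clock is 0, and whose copy $(b,a)$ is solved if $z_a=0$ and has the value 0 otherwise. After $o_1\cdots o_t$, the copy $(b,a)$ is solved if $z_a=t_b$, and has the value $t$ otherwise.

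Let the junta be $J(z_{a_1},\dots,z_{a_\kappa})$. Order the features as $(1,a_1),\dots,(\kappa,a_\kappa)$, then the clock, then the rest. Use the following macros.

- For $(b,a_b)$ with a value $t$ whose bits $b,\dots,\kappa$ are zero, use $o_{t+1}\cdots o_{t+2^{\kappa-b}}$.
- For the clock with value $t$, use $o_{t+1}\cdots o_{\lambda-1}\,y_{J(t_1,\dots,t_\kappa)}$.
- In every other unsolved case, use $y_0$.

During a macro of the first kind, bits $1,\dots,b-1$ do not change, and bit $b$ changes only at the last step. So the earlier features stay solved, and the macro's own feature is first solved at its end. The other macros solve every feature at their last step, and do not solve their own feature before it. We therefore have a nonredundant table with macros of length at most $\lambda$.

After the first $b$ macros, the clock has the bits $z_{a_1}\dots z_{a_b}0\dots0$. The whole solution is thus $o_1\cdots o_{\lambda-1}\,y_{J(z_{a_1},\dots,z_{a_\kappa})}$. It can be written down from the label of $z$, and its last operator gives that label. Since $n=\kappa m+1$ and $v=k=\lambda+1\le m+1$, the assumed learner learns the junta in the stated time. $\square$

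Tadepalli and Natarajan ask for an algorithm that outputs an ordering and a table. We finally show that this is intractable, even in a case where Theorem 4 learns the problem solver in polynomial time.

**Theorem 6** *Unless* NP = RP, *there is no speedup learning algorithm for one teacher with an unknown feature ordering whose output is an ordering and a nonredundant macro table. This holds even for totally decomposable domains and $\lambda=2$.*

**Proof:** Given a CNF formula, create a feature for each literal, which is either solved or *open*. Add a *control* feature, which is either solved or has a value $(\eta,0)$ or $(\eta,1)$, where $\eta$ is a variable or a clause.

The operator $o$ solves all literal features. It sends each control value $(\eta,\cdot)$ to $(\eta,1)$, and leaves a solved control solved. The operators $y_0$ and $y_1$ solve every feature.

For each $\eta$ and each $b\in\{0,1\}$, create an example with control value $(\eta,0)$, a set $X^b_\eta$ of open literals, and solution $o\,y_b$. For a variable, $X^0_\eta$ and $X^1_\eta$ are the singletons of its two literals. For a clause, $X^0_\eta$ is empty and $X^1_\eta$ is its set of literals.

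Suppose that an ordering and a nonredundant table reproduce all the examples. Let $A$ be the set of literals that precede the control.

If $X^b_\eta$ misses $A$, the control macro for $(\eta,0)$ must be $o\,y_b$. If $X^b_\eta$ meets $A$, the first nonempty macro must be $o$ by nonredundancy, and the control macro for $(\eta,1)$ must be $y_b$. Hence exactly one of $X^0_\eta$ and $X^1_\eta$ meets $A$. This says that $A$ is a satisfying assignment.

Conversely, given a satisfying assignment $A$, place exactly its literals before the control. Give each open literal the macro $o$, and define the control macros as above. This is a nonredundant table with $\lambda=2$ that reproduces the examples.

Run the learner for its allotted time on the uniform distribution over the examples, with $\delta=1/2$ and $\epsilon$ below the weight of one example. Accept if its ordering yields a satisfying assignment. We never accept an unsatisfiable formula, and we accept a satisfiable one with probability at least $1/2$. $\square$

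## 6. Discussion and Related Work

The closest work on several teachers is that of Joshi et al. (2026), whose model of instance-dependent sources corresponds to our distribution $P$. Their list guarantee comes from fitting each labeled source separately, and applies to any class with an efficient consistency algorithm. Ours needs no labels, but uses the structure of the rules. They also prove that predicting a single final answer can be hard for linear threshold rules, either with two labeled sources or with a uniform unlabeled mixture of unboundedly many. In problem solving a list suffices, since its members can be checked against the goal.

Blum and Chalasani (1992) study concept learning from a target that switches among several concepts. Mao and Wu (2022) recover mixtures of $r$ permutations from groups of $\lfloor\log r\rfloor+1$ comparisons. The halving in Lemma 1 is of the same kind, although their learner chooses its comparisons and ours cannot.

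For one teacher, Khardon (1999) learns ordered production rules, including relational ones that we do not treat. He learns hierarchical strategies with extra help from the teacher, and proves hardness without it. Li (2026) and Altabaa et al. (2026) obtain much smaller sample sizes than ours for one teacher. The first does not give an efficient algorithm, and the second assumes a procedure that finds a consistent hypothesis. For macro tables with an unknown ordering, the proof of Theorem 6 shows that this step is NP-hard. This also accounts for the need to backtrack in Batch Parsing (Tadepalli, 1991), which Tadepalli and Natarajan observed.

Several of our tools are borrowed. The layers of subspaces adapt the on-line learning of nested differences by Helmbold, Sloan, and Warmuth (1990). Combining several lists into one list of products follows Blum and Singh (1990). Updating when the target falls off a beam appears in Daumé and Marcu (2005) and Xu, Fern, and Yoon (2009), who learn a ranking of search nodes. Rank is due to Ehrenfeucht and Haussler (1989), and the claim in Theorem 4 is in the spirit of Blum's (1992) conversion of low-rank trees into decision lists. The first phase of Theorem 2 is the closure algorithm of Natarajan (1987). The stopping rule of Figure 2 is from Angluin (1988), and the last step of Theorem 6 is from Pitt and Valiant (1988).

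## 7. Future Work

Theorem 2 allows an arbitrary language with efficient MSGs only in the common part of the select-sets. We do not know exactly which languages can replace flats in the private part. We also do not know whether width $r$ can be attained with an exponent linear in $r$.

Our lower bounds are conditional. Like the original framework, they concern reproducing a teacher's solution, and finding some other solution may be easier. Our algorithms have large exponents and have not been implemented. It would be useful to know whether the time bound of Theorem 4 can be achieved with only polynomially many examples.

## 8. Conclusions

Speedup learning of control rules needs neither a single teacher nor a known ordering. Any fixed number of unidentified teachers can be learned in polynomial time by a beam search that keeps only as many candidates as there are teachers. The same method learns macro-table problem solvers without their feature ordering, with an exponent logarithmic in the macro length. Under the stated hardness assumptions, neither the restriction to a fixed number of teachers nor the order of this exponent can be improved.
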